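# Two Cooperating Users Achieve Square-Root Regret Against Any Finite Pool of Handover Rules Under Common, Oblivious Energy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user that pays for every handover and observes only its serving small base station (SBS) has worst-case regret of order $T^{2/3}$ over $T$ slots, up to logarithms. We show that a second user removes this barrier, even when SBSs are turned on and off and the benchmark is an exponentially large pool of handover rules. We assume that $M\ge2$ users face the same energy at each SBS and periodically exchange records. The energies, the on/off pattern and the rules' recommendations are arbitrary, but do not react to the users. For $N$ SBSs and any finite pool $\mathcal E$, our algorithm gives every user expected regret

$$O\Big(\log^{3/2}(NT)\sqrt{NT\log|\mathcal E|/\min\{M,N\}}\Big),$$

handover energy included. Its running time per slot is polynomial in $N$ and $|\mathcal E|$. The analysis bounds the estimation variance by effective resistances in a network built from the rules' trajectories. For the ranking experts of Shen, Tekin and van der Schaar, the minimax regret is $\tilde\Theta(NT^{2/3})$ with one user and $\tilde\Theta(N^{3/2}\sqrt{T/\min\{M,N\}})$ with $M\ge2$ users. These lower bounds assume $N\ge6$, $T\ge N^3$ and a handover cost equal to the maximum service energy. The square-root rate survives a known feedback delay and independent feedback losses of known probability.

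## I. Introduction

In an ultra-dense network, a user equipment (UE) can choose among many SBSs. Their energy costs change in ways that are hard to model, and their owners may turn them off at any time. A UE learns about an SBS only by connecting to it, and each handover consumes energy. Mobility management must therefore learn from limited feedback while paying for every change of decision.

Shen, Tekin and van der Schaar [1] formulated this task as a non-stochastic bandit problem with handover cost. Since no fixed SBS is a meaningful benchmark when SBSs come and go, they introduced *ranking experts* that keep one preference order for each previous SBS. There are $(N!)^N$ such experts. Theorem 4 of [1] states a regret bound of $2N\sqrt{TN\log N}$ against them, for one UE under independent on/off.

That bound cannot hold in general. If every SBS is on with probability one, the pool contains all fixed SBSs, and the $\tilde\Omega(T^{2/3})$ lower bound of Dekel et al. [2] applies. The argument in [1] treats the handover charge as an oblivious loss, although it depends on the UE's previous choice. The underlying question remains: can a network learn the best of exponentially many handover rules as quickly as if handovers were free?

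Existing results answer parts of this question. Without handover cost, EXP4 [6] has regret $O(\sqrt{NT\log|\mathcal E|})$ against any pool $\mathcal E$. This covers rankings under arbitrary availability [10], and faster rates are known for i.i.d. availability [11]. With handover cost, batching [1], [7] gives order $T^{2/3}$ against a fixed SBS, and Gan [3] found the exact logarithmic factor. Order $\sqrt T$ becomes possible if the learner holds two arms at once [4], or has a strongly revealing feedback graph [5]. Both results compete with fixed arms. Treating the experts as unrelated arms makes the regret polynomial in $|\mathcal E|$ [16]. Cooperation among bandit learners is studied in [8], [9], without handover cost.

We show that two cooperating UEs recover the EXP4 rate up to logarithms. Table I compares this result with earlier work.

**Table I.** Comparison with existing results. Factors polylogarithmic in $N$ and $T$ are omitted.

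| | Feedback | Benchmark | Handover cost | Regret |
|---|---|---|---|---|
| [6] | one UE | any pool | No | $\sqrt{NT\log\lvert\mathcal E\rvert}$ |
| [1]–[3], [7] | one UE | fixed SBS | Yes | $N^{1/3}T^{2/3}$ |
| [4] | two links | fixed SBS | Yes | $\mathrm{poly}(N)\sqrt T$ |
| [8], [9] | $M$ UEs, fully connected | fixed SBS | No | $\sqrt{NT/\min\{M,N\}}$ |
| This work | $M\ge2$ UEs | any pool | Yes | $\sqrt{NT\log\lvert\mathcal E\rvert/\min\{M,N\}}$ |

Several ingredients come from earlier work. The principle that gains within a batch can pay for estimation variance appears in [3]–[5]. Our loss-triggered detours follow [3] and, further back, the shrinking dartboard [12]. The binary tree we use served for the lower bound in [2]. Our variance inequality is a finite version of the $H_{-1}$ bound for nonreversible Markov chains [14]. The new elements are a sampling scheme that changes *experts* often while making few additional handovers, and the use of effective resistances to match its variance to the detours.

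Our contributions, all for common and oblivious energies, are as follows.

- We present an algorithm, Scouts and Anchor with Gibbs-resampled Experts (SAGE). For $M\ge2$ it has square-root regret with logarithmic dependence on the pool size.
- We extend the guarantee to a known feedback delay and to independently missing feedback.
- We obtain the bound stated in [1, Theorem 4], up to logarithms, with two UEs and any oblivious on/off pattern.
- We determine the minimax regret against ranking experts up to logarithms for every $M\ge1$, when $N\ge6$, $T\ge N^3$ and the handover cost equals the maximum service energy.

Section II gives the model. Section III presents SAGE and its guarantees. Section IV treats ranking experts, and Section V concludes. Proofs are in the appendices.

## II. System Model

### A. Network Model

There are $N\ge2$ SBSs, $M$ UEs and $T\ge2$ slots. At the start of slot $t$, the UEs learn the nonempty set $\mathcal N_t$ of active SBSs. UE $i$ then selects $a_{i,t}\in\mathcal N_t$. All UEs begin at a common SBS $a_0$. Our algorithm exchanges messages only between batches of slots. Our lower bounds allow unlimited communication.

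### B. Non-stochastic Energy Consumption Model

Service by SBS $a$ in slot $t$ consumes energy $E_t(a)\in[0,E_{\max}]$, and a handover consumes $E_s\ge0$. As in [1], we normalize $E_{\max}+E_s=1$. UE $i$ observes only $E_t(a_{i,t})$, at the end of the slot. We make two assumptions throughout.

1. *Common energies.* The value $E_t(a)$ is the same for all UEs, however many of them use $a$. This models nearby, lightly loaded devices.
2. *Obliviousness.* The sets $\mathcal N_t$ and the energies $E_t$ are arbitrary but fixed in advance. On/off decisions that react to a UE can force linear regret [1, Theorem 3].

## III. SAGE: A Cooperative Mobility Management Algorithm

### A. Problem Formulation with Handover Cost

Let $\mathcal E$ be a finite pool with $|\mathcal E|\ge2$. An *expert* $e\in\mathcal E$ is a sequence of recommendations $e_t\in\mathcal N_t$, with $e_0=a_0$. The sequence is fixed in advance, and $e_t$ is revealed at the start of slot $t$. An expert may depend on the on/off history, on its own past recommendations and on exogenous measurements. For example, $\mathcal E$ may be a grid of hysteresis and time-to-trigger settings.

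The cost of expert $e$ in slot $t$ is

$$C_t(e)=E_t(e_t)+E_s\mathbf 1\{e_t\ne e_{t-1}\}\in[0,1].$$

The regret of UE $i$ is

$$R_i(T)=\mathbb E\sum_{t=1}^T\big[E_t(a_{i,t})+E_s\mathbf 1\{a_{i,t}\neq a_{i,t-1}\}\big]-\min_{e\in\mathcal E}\sum_{t=1}^TC_t(e).$$

We use two properties of these costs.

- **(P1)** A UE served by $e_t$ in slot $t$ can compute $C_t(e)$.
- **(P2)** A UE served by $e_{t-1}$ and then by $e_t$ pays exactly $C_t(e)$ in slot $t$. Any other UE pays at most $C_t(e)+1$.

### B. The SAGE Algorithm

Time is divided into batches of length $\tau=2^k$, with $k\ge1$. During a batch, the UEs hold a common distribution $p$ on $\mathcal E$. We number the slots of the batch $0,\dots,\tau-1$.

**The tree.** For $1\le t<\tau$, let $n_t$ be the largest power of two dividing $t$, and let $\rho(t)=t-n_t$ be the parent of $t$. Put $n_0=\tau$. The descendants of $t$, including $t$ itself, form the interval

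$$I_t=\{t,\dots,t+n_t-1\}.$$

**The stops.** We define weights $F(s,t)$ on arcs between the times $0,\dots,\tau$. First give every tree arc $(\rho(t),t)$ weight $1/(2k)$. Tree arcs of equal length do not overlap, so at most $k$ of them cross any gap between consecutive times. Then add weight to each arc $(t-1,t)$ until the total weight crossing that gap is $1$. The added weight is at least $1/2$.

Thus $F$ is a unit flow from $0$ to $\tau$, and the outflow $\pi_t$ of each $t<\tau$ lies in $[1/2,1]$. Start a walk at $0$ and move from $s$ to $t$ with probability $F(s,t)/\pi_s$. The times it visits before $\tau$ are the *stops*. Slot $t$ is a stop with probability $\pi_t$, and $s<t$ are consecutive stops with probability $F(s,t)$.

**The resistances.** Put $\gamma_t=n_t/(2\tau)\le1/2$. For active SBSs, define

$$W_t(a\mid e)=(1-\gamma_t)\mathbf 1\{a=e_t\}+\frac{\gamma_t}{|\mathcal N_t|},\qquad y_t(a)=\sum_e p(e)W_t(a\mid e),$$

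$$J_{s,t}(a,b)=\sum_e p(e)W_s(a\mid e)W_t(b\mid e).$$

For $t\ge1$, $s=\rho(t)$ and $f\in\mathcal E$, let $r_t(f)$ be the smallest number such that

$$\big(\varphi(f_s)-\psi(f_t)\big)^2\le r_t(f)\sum_{a,b}J_{s,t}(a,b)\big(\varphi(a)-\psi(b)\big)^2\tag{1}$$

for all real functions $\varphi$ on $\mathcal N_s$ and $\psi$ on $\mathcal N_t$. This is the effective resistance between $f_s$ and $f_t$ in the bipartite network with conductances $J_{s,t}$. It can be computed at the start of slot $t$. Put $r_0(f)=2N$.

**The roles.** A UE *follows* $e$ in slot $t$ if it selects $e_t$. In each batch it plays one of three roles.

- An *anchor* draws $e^\circ\sim p$ and follows it throughout.
- A *scout* draws its own stops and an expert $e\sim p$. It follows $e$ in every slot that is not a stop. At a stop $t$, it selects an SBS $A_t\sim W_t(\cdot\mid e)$. It then replaces $e$ by a draw $e'$ from the posterior $p(e')W_t(A_t\mid e')/y_t(A_t)$.
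- A *steering* UE draws $f,f'\sim p$ independently, and draws $n$ uniformly from $\{1,2,4,\dots,\tau\}$. It follows $f$ by default. In each interval $I_t$ of length $n$, it picks a uniform slot $s$. After observing $C_s(f)$, with probability $\alpha_tC_s(f)$ it takes a *detour*, following $f'$ for the rest of $I_t$. Here

$$\alpha_t=\frac{n_t\big(r_t(f)+r_t(f')\big)}{36N\tau},$$

which is at most $1$ by Lemma 1 in Appendix A.

From the records of the anchor and of scout $i$, property (P1) lets the UEs compute, for every $f\in\mathcal E$,

$$Z_i(f)=\sum_{\text{stops }t}\frac{\mathbf 1\{A_t=f_t\}}{\pi_ty_t(f_t)}\big(C_t(f)-C_t(e^\circ)\big).\tag{2}$$

> **Algorithm 1: The SAGE mobility management algorithm.**
>
> **Input:** batch length $\tau$, step size $\varepsilon$, and $m=\min\{M-1,N\}$.
>
> **Initialize:** $p$ uniform on $\mathcal E$.
>
> For each complete batch, toss a common fair coin.
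>
> - **Heads (measure).** UE $M$ is the anchor and the others are independent scouts. After the batch, exchange records and update $p(f)\propto p(f)\exp\big(-\varepsilon\sum_{i=1}^mZ_i(f)\big)$.
> - **Tails (steer).** Every UE steers independently, and $p$ is unchanged.
>
> In any slots left over at the end, follow an arbitrary expert.

The scout addresses the following difficulty. If a UE followed one expert $e$ for a whole batch, its estimate for $f$ would add up cost differences only over the slots where $e$ and $f$ agree. This irregular sum can be large even when the cost difference over every interval is small. Detours then gain too little to pay for the variance. A scout changes experts on every time scale, mostly among experts that share its current SBS. Its variance turns out to be controlled by cost differences over intervals.

### C. Finite-Time Performance Analysis

Write $\Lambda=\log_2(NT)\ge2$.

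**Theorem 1.** *Let $M\ge2$, let energies be common, and let the energies, active sets and experts be oblivious. Put*

$$\tau^*=\frac1{50}\sqrt{\frac{mT}{\Lambda N\ln|\mathcal E|}}.$$

*If $\tau^*\ge2$, run SAGE with $\tau$ the largest power of two not exceeding $\tau^*$ and with $\varepsilon=1/(5000\Lambda^2N\tau)$. Otherwise use any policy. Then every UE satisfies*

$$R_i(T)\le401\,\Lambda^{3/2}\sqrt{\frac{NT\ln|\mathcal E|}{m}}.$$

*Proof.* See Appendix A.

The proof matches two quadratic forms. Let $G_t$ be the cost difference over $I_t$ between $f$ and a second expert. The second moment of (2) is controlled by $\sum_tr_t(f)G_t^2$, and steering gains a multiple of the expectation of this same sum. Two facts make this possible. First, the resistance attached to $I_t$ belongs to an arc that *ends* where $I_t$ begins, so steering needs no knowledge of the future. Second, its average under $p$ is $O(N)$, whatever the size of the pool.

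SAGE uses one exchange per batch, so charging each exchange like a handover does not change the order of the bound. The proof uses the cost structure only through (P1) and (P2). It therefore also covers known handover costs that vary with time and with the pair of SBSs, provided each slot's total cost lies in $[0,1]$.

### D. Robustness Analysis

Suppose that the report of $E_t(a_{i,t})$ reaches UE $i$ at the end of slot $t+d$ with probability $q>0$, and is otherwise lost. Losses are independent across UEs and slots, and independent of everything else. We modify SAGE in three ways.

1. Odd and even batches use separate copies of $p$, and the records of a batch are exchanged one batch later.
2. A term of (2) is kept only if the scout's and the anchor's reports both arrive.
3. A detour triggered by slot $s$ starts in slot $s+d+1$. There is no detour if the report is lost.

**Theorem 2.** *Under the assumptions of Theorem 1, with $d\ge0$ and $q$ known, the modified algorithm can be tuned so that every UE satisfies*

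$$R_i(T)=O\left(\frac{\Lambda}{q}\sqrt{\frac{(\Lambda+d)NT\ln|\mathcal E|}{m}}\right).$$

*Proof.* See Appendix B.

We do not claim that the dependence on $d$ and $q$ is optimal.

## IV. Dynamic SBS Presence

### A. Ranking Experts

We consider the two pools of [1]. A *basic ranking expert* has one ordering of the SBSs and recommends the first active SBS in it. A *ranking expert* has an ordering for each SBS, and in slot $t$ uses the ordering attached to $e_{t-1}$. Put $H=N$ for the first pool and $H=N^2$ for the second, so that $\ln|\mathcal E|\le H\ln N$.

For two UEs and the pool of all ranking experts, Theorem 1 gives

$$R_i(T)\le401\,\Lambda^{3/2}N\sqrt{TN\ln N}.$$

This is the expression in [1, Theorem 4] times $O(\Lambda^{3/2})$. It holds for every fixed on/off pattern. By averaging, it also holds for any random pattern independent of the UEs' randomization, even when the best expert is chosen after the pattern is realized.

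### B. Minimax Regret

Let $R^*_M(T)$ be the infimum, over joint policies of $M$ UEs, of the worst-case value of $\max_iR_i(T)$. The worst case is over oblivious active sets and common oblivious energies.

**Theorem 3.** *Let $E_s=E_{\max}=1/2$, $N\ge6$ and $T\ge N^3$. There are absolute constants $c_1,c_2>0$ such that, for either pool,*

$$c_1\frac{(NH)^{1/3}T^{2/3}}{\log T}\le R_1^*(T)\le c_2(NH\ln N)^{1/3}T^{2/3},$$

*and, for every $M\ge2$,*

$$c_1\sqrt{\frac{NHT}{\min\{M,N\}}}\le R_M^*(T)\le c_2\Lambda^{3/2}\sqrt{\frac{NHT\ln N}{\min\{M,N\}}}.$$

*Proof.* See Appendix C.

The second UE changes the exponent of $T$, while further UEs reduce only the coefficient. The lower bound for $M\ge2$ counts only service energy. Hence, in this regime, handovers cost at most a polylogarithmic factor once two UEs cooperate.

## V. Conclusions

Two UEs with common, oblivious energies can learn the best rule in any finite pool at the rate known for free handovers, up to logarithms. No statistical model of the energies or of the on/off pattern is needed. For ranking experts, this rate is optimal up to logarithms in the regime of Theorem 3.

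Several questions remain. The work per slot is polynomial in $N$ and $|\mathcal E|$, and hence exponential in $N$ for rankings. Efficient learning of rankings under arbitrary availability faces a known computational obstacle even without handover cost [15]. We have not optimized constants or logarithms, and have not evaluated SAGE numerically. It would also be useful to know how much of the gain survives when the UEs' energies are only similar.

## Appendix A: Proof of Theorem 1

Assume $\tau^*\ge2$ until the last paragraph. Then $\tau\le T$ and $k\le\Lambda$. Fix a batch and condition on the past. Let $L(e)$ be the total cost of $e$ in the batch, and put $\bar L=\sum_ep(e)L(e)$.

Intervals $I_t$ of equal length are disjoint, and

$$\sum_{t=0}^{\tau-1}n_t=\tau(1+k/2)\le\tfrac32k\tau.\tag{3}$$

For real numbers $g_t$ and $V_t$, put $G_t=\sum_{s\in I_t}g_s$. Expanding each $V_s$ along its path to the root gives

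$$\sum_tg_tV_t=G_0V_0+\sum_{t\ge1}G_t\big(V_t-V_{\rho(t)}\big).\tag{4}$$

We use one classical result.

**Proposition 1** (Foster [13]). *In a connected electrical network with $n$ nodes, the sum over all edges of the conductance times the effective resistance between the endpoints equals $n-1$.*

**Lemma 1.** *For every $t$, we have $\mathbb E_{f\sim p}\,r_t(f)\le8N$. For every $t$ and $f$, we have $r_t(f)\le18N\tau/n_t$.*

*Proof.* Both claims are clear for $t=0$. Let $t\ge1$ and $s=\rho(t)$. The network is complete bipartite and has at most $2N$ nodes. Since $J_{s,t}(a,b)\ge\frac14\Pr_{f\sim p}(f_s=a,f_t=b)$, Proposition 1 gives the first claim.

Since $\gamma_s\ge\gamma_t$, we also have

$$J_{s,t}(a,b)\ge\frac{\gamma_t}{N}\max\{y_s(a),y_t(b)\}.$$

Let $\Sigma$ be the sum in (1). Let $\bar\varphi$ and $\bar\psi$ be the means of $\varphi$ under $y_s$ and of $\psi$ under $y_t$. By Jensen's inequality, $|\varphi(a)-\bar\psi|$ and $|\bar\varphi-\psi(b)|$ are at most $\sqrt{N\Sigma/\gamma_t}$ for all $a,b$. Averaging gives the same bound for $|\bar\varphi-\bar\psi|$. The triangle inequality now yields $r_t(f)\le9N/\gamma_t=18N\tau/n_t$. ∎

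We next describe a scout as a Markov chain. A posterior draw preserves the law $p$. So, given the stops, the scout's expert has law $p$ in every slot and $A_t$ has law $y_t$. At consecutive stops $s<t$, the pair $(A_s,A_t)$ has law $J_{s,t}$.

The expert drawn at a stop depends on the past only through the SBS selected there. Hence the pairs $(t,A_t)$, listed over the stops and followed by a terminal node $\partial$, form a Markov chain. It visits $(t,a)$ with probability $\nu(t,a)=\pi_ty_t(a)$. It traverses the edge from $(s,a)$ to $(t,b)$ with probability $F(s,t)J_{s,t}(a,b)$.

**Lemma 2.** *Fix an expert $f$ and numbers $g_t\in[-1,1]$, and put*

$$Z=\sum_{\text{stops }t}\frac{g_t\mathbf 1\{A_t=f_t\}}{\nu(t,f_t)},\qquad Q=\sum_tr_t(f)G_t^2.$$

*Then $\mathbb EZ=G_0$, $\ \mathbb EZ^2\le8kQ$ and $\mathbb E\exp\big(|Z|/(10N\tau)\big)\le2$.*

*Proof.* The formula for the mean follows from the definition of $\nu$.

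*Second moment.* Let $v_0,v_1,\dots,\partial$ be the trajectory of the chain and $P$ its transition operator. Put $X(t,a)=g_t\mathbf 1\{a=f_t\}/\nu(t,a)$. Let $V(v)$ be the expected sum of $X$ along the chain started at $v$, including $v$, with $V(\partial)=0$. Then $V-PV=X$ at nonterminal nodes, so

$$Z=V(v_0)+\sum_j\big(V(v_{j+1})-PV(v_j)\big).$$

The terms in the sum are martingale differences. A conditional variance is at most the conditional mean square about $V(v_j)$. Therefore

$$\mathbb EZ^2\le D:=\mathbb E\,V(v_0)^2+\mathbb E\sum_j\big(V(v_j)-V(v_{j+1})\big)^2.$$

Apply $(x-x')^2=2x(x-x')+x'^2-x^2$ to each term. The last two parts telescope to $-V(v_0)^2$. Writing $V_t=V(t,f_t)$, we obtain

$$D=2\sum_{v\ne\partial}\nu(v)V(v)X(v)=2\sum_tg_tV_t.\tag{5}$$

For a lower bound on $D$, keep only its first term and the edges that lie over tree arcs. We have $y_0(f_0)\ge1/(2N)=1/r_0(f)$ and $F(\rho(t),t)\ge1/(2k)$. Thus (1) gives

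$$2kD\ge\frac{V_0^2}{r_0(f)}+\sum_{t\ge1}\frac{(V_t-V_{\rho(t)})^2}{r_t(f)}.$$

By (4), (5) and the Cauchy–Schwarz inequality, $D\le2\sqrt{Q}\sqrt{2kD}$. Hence $D\le8kQ$.

*Exponential moment.* The posterior draw at $(t,a)$ can be made in two stages. With probability

$$\lambda(t,a)=\frac{\gamma_t}{|\mathcal N_t|\,y_t(a)},$$

draw a *fresh* expert from $p$. Otherwise draw from $p$ conditioned on $e_t=a$. Since $\gamma_t\ge1/(2\tau)$ and $\pi_t\ge1/2$, we have $|X(t,a)|\le4N\tau\lambda(t,a)$.

Start the chain at any node. The expected sum of $\lambda$, up to and including the first fresh draw, equals the probability that a fresh draw occurs. These stops therefore contribute at most $4N\tau$ to the expected sum of $|X|$. After a fresh draw, $A_t$ has law $y_t$ at every later stop, so each later slot contributes at most $2$. The expected sum of $|X|$ from any node is thus at most $K=5N\tau$.

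We finish with Khas'minskii's argument. Put $S_j=\sum_{l\ge j}|X(v_l)|$. For every integer $h\ge1$, convexity gives $S_j^h-S_{j+1}^h\le h|X(v_j)|S_j^{h-1}$. Summing over $j$, the Markov property and induction on $h$ give $\mathbb ES_0^h\le h!\,K^h$ from every starting node. Hence $\mathbb E\,e^{S_0/(2K)}\le2$, and $|Z|\le S_0$. ∎

Put $\delta=2e^{1-500\Lambda^2}$. Since $N\tau\le2^\Lambda$ and $T\le2^\Lambda$,

$$N\delta\le1/4\qquad\text{and}\qquad2\delta T^2/\varepsilon\le1.\tag{6}$$

**Lemma 3.** *Fix $f$ and sequences $g^{(1)},\dots,g^{(m)}\in[-1,1]^\tau$. Define $Z^{(i)}$, $G^{(i)}_t$ and $Q^{(i)}$ as in Lemma 2, using independent scouts. Then*

$$\mathbb E\exp\Big(-\varepsilon\sum_iZ^{(i)}\Big)\le1-\varepsilon\sum_iG_0^{(i)}+17k\varepsilon^2\sum_iQ^{(i)}+2m\delta.$$

*Proof.* Let $\kappa=500\Lambda^2$, so that $\kappa\varepsilon=1/(10N\tau)$. We have $e^z\le1+z+z^2$ for $z\le1$, and $e^z\le e^{1-\kappa+\kappa|z|}$ for $z>1$. Both right-hand sides are positive for all $z$, so their sum bounds $e^z$ everywhere. Lemma 2 gives

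$$\mathbb E\,e^{-\varepsilon Z^{(i)}}\le1-\varepsilon G_0^{(i)}+8k\varepsilon^2Q^{(i)}+\delta.$$

By independence, the expectation in the statement is at most $e^{U-Y}$, where

$$Y=\varepsilon\sum_iG_0^{(i)},\qquad U=8k\varepsilon^2\sum_iQ^{(i)}+m\delta.$$

We have $|Y|\le\varepsilon N\tau\le1/2$. Lemma 1 and (3) give $Q^{(i)}\le27kN\tau^2$, so $U\le216(k\varepsilon N\tau)^2+1/4\le1/2$. Consequently,

$$e^{U-Y}\le1+(U-Y)+(U-Y)^2\le1-Y+2U+2Y^2.$$

Finally, $2Y^2\le2m\varepsilon^2\sum_i(G_0^{(i)})^2\le\varepsilon^2\sum_iQ^{(i)}$, because $r_0=2N\ge2m$. ∎

Let $\bar Q$ be the expectation of $Q$ when $f,f'\sim p$ are independent and $g_t=C_t(f)-C_t(f')$.

**Lemma 4.** *An anchor or a scout has expected batch cost at most $\bar L+2+k/2$. A steering UE has expected batch cost at most $\bar L+2-\bar Q/(144kN\tau)$.*

*Proof.* By (P2), an anchor pays at most $\bar L+1$ in expectation.

For a scout, let $e\sim p$ be the expert held at the start of slot $t\ge1$. The scout pays $C_t(e)$ unless its SBS differs from $e$'s recommendation in slot $t$ or in slot $t-1$. The first event has probability at most $\gamma_t$. If $t-1$ is a stop, the pair $(e,A_{t-1})$ has law $p(e)W_{t-1}(a\mid e)$. So the second event has probability at most $\gamma_{t-1}$. Counting slot $0$ separately, the expected excess over $\bar L$ is at most $1+2\sum_t\gamma_t=2+k/2$.

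For a steering UE, condition on $n$. Call the sum of the costs $C_t$ of the experts it follows its *nominal* cost. By (P2), the actual cost exceeds this by at most $1$, plus $2$ per detour. The detour in $I_t$ changes the expected nominal cost by

$$-\mathbb E\Big[\frac{\alpha_t}{n_t}\sum_{\substack{s,s'\in I_t\\ s<s'}}C_s(f)\,g_{s'}\Big]=-\mathbb E\Big[\frac{\alpha_t}{2n_t}\sum_{\substack{s,s'\in I_t\\ s<s'}}g_sg_{s'}\Big].\tag{7}$$

The equality follows by exchanging $f$ and $f'$, which preserves $\alpha_t$ and negates $g$. The last sum is at least $(G_t^2-n_t)/2$. Using the same symmetry again, (7) is at most

$$\frac{\mathbb E\alpha_t}{4}-\frac{\mathbb E[r_t(f)G_t^2]}{72N\tau}.$$

Lemma 1 gives $\sum_{t:\,n_t=n}\mathbb E\alpha_t\le4/9$. The overhead is therefore at most $1+(2+\frac14)\cdot\frac49=2$. Averaging over the $k+1\le2k$ values of $n$ completes the proof. ∎

**Completion of the proof.** Let $f^*$ be the best expert over the horizon, and let $\Delta$ be the change of $\ln p(f^*)$ in the batch. Apply Lemma 3 for each pair $(f,e^\circ)$, with $g^{(i)}_t=C_t(f)-C_t(e^\circ)$, and average over $p\times p$. The linear term averages to zero. By Jensen's inequality, in a measuring batch,

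$$\mathbb E\ln\sum_fp(f)e^{-\varepsilon\sum_iZ_i(f)}\le17k\varepsilon^2m\bar Q+2m\delta.$$

Also $\mathbb EZ_i(f^*)=L(f^*)-\bar L$. A measuring batch occurs with probability $1/2$, and otherwise $\Delta=0$. Hence

$$\bar L-L(f^*)\le\frac{2\,\mathbb E\Delta}{\varepsilon m}+17k\varepsilon\bar Q+\frac{2\delta}{\varepsilon}.\tag{8}$$

By Lemma 4, each UE has expected batch cost at most $\bar L+2+k/4-\bar Q/(288kN\tau)$. Since $17\cdot288<5000$ and $k\le\Lambda$, the negative term cancels the $\bar Q$ term in (8). By (6), the batch regret is at most $2\,\mathbb E\Delta/(\varepsilon m)+3+k/4$.

The increments $\Delta$ sum to at most $\ln|\mathcal E|$, and $3+k/4\le2\Lambda$. The leftover slots cost at most $\tau$. Thus

$$R_i(T)\le\frac{10^4\Lambda^2N\tau\ln|\mathcal E|}{m}+\frac{2\Lambda T}{\tau}+\tau.$$

Put $B=\Lambda^{3/2}\sqrt{NT\ln|\mathcal E|/m}$. Since $\tau^*/2<\tau\le\tau^*$, the three terms are at most $200B$, $200B$ and $B$. If instead $\tau^*<2$, then $200B=4\Lambda T/\tau^*>T$, and the claim follows from $R_i(T)\le T$. ∎

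## Appendix B: Proof of Theorem 2

Let $B$ now denote the expression inside the $O(\cdot)$. If $B\ge T/2$, the claim follows from $R_i(T)\le T$. Otherwise put

$$\tau^*=\frac{(\Lambda+d)T}{B}=\frac{mq^2B}{\Lambda^2N\ln|\mathcal E|}.$$

Take $\tau$ to be the largest power of two not exceeding $\tau^*$, and $\varepsilon=1/(5000\Lambda^2N\tau)$. Then $\Lambda+d<\tau\le B\le T$ and $q\ge1/T$. Since $\tau>d$, each copy of $p$ is updated before it is used again.

In (7), the gain is multiplied by $q$ and the pairs with $s'-s\le d$ are dropped. There are at most $dn_t$ such pairs. The proof of Lemma 4 then bounds the steering cost by

$$\bar L+2+d-\frac{q\bar Q}{144kN\tau}.$$

The costs of anchors and scouts are unchanged.

Let $\xi_{i,t}$ indicate that the reports of scout $i$ and of the anchor for slot $t$ both arrive. Condition on these indicators and apply Lemma 3 with $g_t^{(i)}=\xi_{i,t}g_t$, where $g_t=C_t(f)-C_t(e^\circ)$. For fixed $i$, the indicators are independent with mean $q^2$. Averaging over them gives

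$$\mathbb EG_t^{(i)}=q^2G_t,\qquad\mathbb E\big(G_t^{(i)}\big)^2\le q^4G_t^2+q^2n_t.$$

Averaging also over $f$ and $e^\circ$, Lemma 1 and (3) give $\mathbb EQ^{(i)}\le q^4\bar Q+12q^2kN\tau$. Inequality (8) becomes

$$\bar L-L(f^*)\le\frac{2\,\mathbb E\Delta}{\varepsilon mq^2}+17k\varepsilon q^2\bar Q+204k^2\varepsilon N\tau+\frac{2\delta}{\varepsilon q^2}.$$

Each of the last two terms is at most $1$, by the choice of $\varepsilon$ and by (6). Steering again cancels the $\bar Q$ term, since $q^2\le q$. Summing over batches and over both copies,

$$R_i(T)\le\frac{4\ln|\mathcal E|}{\varepsilon mq^2}+(4+k+d)\frac T\tau+\tau=O(B).\qquad\blacksquare$$

## Appendix C: Proof of Theorem 3

**Upper bounds.** For $M\ge2$, apply Theorem 1 and note that $m\ge\min\{M,N\}/2$.

For $M=1$, we batch EXP4 in the standard way [6], [7]. In each batch of length at most $\tau$, follow one expert $e\sim p$. Put $x_t(a)=\Pr_{e\sim p}(e_t=a)$, and run exponential weights with step size $\eta$ on the estimates

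$$\hat L(f)=\sum_t\frac{\mathbf 1\{e_t=f_t\}\,C_t(f)}{x_t(f_t)}.$$

These estimates are nonnegative and unbiased. By Cauchy–Schwarz, $\mathbb E\sum_fp(f)\hat L(f)^2$ is at most $N\tau$ times the batch length. The usual exponential-weights bound and (P2) give regret at most

$$\frac{\ln|\mathcal E|}{\eta}+\frac{\eta N\tau T}{2}+\Big\lceil\frac T\tau\Big\rceil.$$

If $T\ge N\ln|\mathcal E|$, take $\tau=\lceil(T/(N\ln|\mathcal E|))^{1/3}\rceil$ and the optimal $\eta$. The bound is then at most $4(N\ln|\mathcal E|)^{1/3}T^{2/3}$. For smaller $T$, this quantity exceeds $T$.

**A reduction to independent bandit problems.** Let $n=\lfloor N/3\rfloor$, so that $n\ge2$ and $n\ge N/4$. Designate $n$ SBSs as *gates* and $2n$ others as *workers*. Use $h=1$ gate for basic ranking experts and $h=n$ gates for ranking experts. Then $hn\ge H/16$.

For each of the $h$ gates in turn, create $n$ segments. A segment has one slot in which only that gate is active, followed by $\ell=\lfloor T/(hn)\rfloor-1$ slots in which a fixed set of $n$ workers is active. Since $T\ge N^3$, we have $\ell\ge\max\{n,6\}$ and $\ell\ge T/(2hn)$. In any leftover slots, only a gate is active. Gates have zero service energy.

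In each segment, draw an independent $n$-armed bandit instance on the active workers, with a distinguished arm $\chi$. The law of the instance is chosen below. For the next segment of the same gate, replace $\chi$ by a worker not yet used with that gate. This construction does not depend on the UEs.

One expert follows $\chi$ in every segment. The ordering attached to a gate lists that gate's distinguished arms first, in chronological order. The ordering attached to a worker lists that worker first. In each segment the gate's earlier distinguished arms are off, so the expert moves to $\chi$ and stays there. When $h=1$, the gate's ordering alone is a basic ranking expert with the same trajectory.

Every UE pays the same handovers into and out of the gates as this expert. Given the past, each segment is a fresh bandit problem. The expected regret is therefore at least $hn$ times any lower bound, valid for all policies, on the expected regret against $\chi$ in one segment. Some realization of the construction attains at least this expectation.

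**Any number of UEs.** We use the standard instance of [6], [16]. Put $\bar m=\min\{M,n\}$ and $\theta=\frac18\sqrt{n/(\bar m\ell)}\le\frac18$. Choose $\chi$ uniformly. Let the values $2E_t(a)$ be independent Bernoulli variables, with mean $\frac12-\theta$ for $a=\chi$ and $\frac12$ otherwise.

Let $\mathbb P_a$ be the law of the UEs' joint history in the segment given $\chi=a$. Let $\mathbb P_0$ be its law when all means are $\frac12$. Let $O_a$ count the slots in which some UE uses $a$, so that $\sum_aO_a\le\bar m\ell$. The chain rule gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le4\theta^2\,\mathbb E_0O_a$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_a$, averaged over $a$, is at most

$$\sqrt{2\theta^2\bar m\ell/n}\le1/4.$$

UE 1 therefore spends an expected fraction at most $1/n+1/4\le3/4$ of the worker slots on $\chi$. Its regret in the segment is at least

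$$\frac{\theta\ell}{8}=\frac1{64}\sqrt{\frac{n\ell}{\bar m}}.\tag{9}$$

Multiplying by $hn$ gives $\Omega\big(\sqrt{NHT/\min\{M,N\}}\big)$.

**One UE.** We cite the following result.

**Proposition 2** (Dekel et al. [2, Theorem 2]). *For $n\ge2$ arms and horizon $\ell\ge\max\{n,6\}$, there is a random sequence of losses in $[0,1]$ on which every bandit policy has expected regret at least $n^{1/3}\ell^{2/3}/(100\log_2\ell)$ against the best arm. Here each switch costs $1$, and the first action counts as a switch.*

Scale these losses by $1/2$ and let $\chi$ be the best arm. The regret per segment is at least $x-1/2$, where $x=n^{1/3}\ell^{2/3}/(200\log_2\ell)$. The instance in (9) gives at least $1/64$. The harder of the two instances therefore gives at least

$$\frac1{33}\Big(x-\frac12\Big)+\frac{32}{33}\cdot\frac1{64}=\frac{x}{33}.$$

Multiplying by $hn$ gives $\Omega\big((NH)^{1/3}T^{2/3}/\log T\big)$. ∎

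## References

[1] C. Shen, C. Tekin, and M. van der Schaar, "A non-stochastic learning approach to energy efficient mobility management," arXiv:1608.07891, 2016.

[2] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014; arXiv:1310.2997.

[3] C. Gan, "Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret," arXiv:2611.29438, 2026.

[4] M. Shi, X. Lin, and L. Jiao, "Power-of-2-arms for bandit learning with switching costs," in *Proc. MobiHoc*, 2022.

[5] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren, "The price of partial information with switching costs: A complete characterization for feedback graphs," arXiv:2606.03851, 2026.

[6] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[7] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

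[8] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Delay and cooperation in nonstochastic bandits," *J. Mach. Learn. Res.*, vol. 20, 2019.

[9] Y. Bar-On and Y. Mansour, "Individual regret in cooperative nonstochastic multi-armed bandits," in *Proc. NeurIPS*, 2019.

[10] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Mach. Learn.*, vol. 80, 2010.

[11] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," in *Proc. NeurIPS*, 2023.

[12] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[13] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

[14] S. Sethuraman, S. R. S. Varadhan, and H.-T. Yau, "Diffusive limit of a tagged particle in asymmetric simple exclusion processes," *Comm. Pure Appl. Math.*, vol. 53, 2000.

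[15] V. Kanade and T. Steinke, "Learning hurdles for sleeping experts," *ACM Trans. Comput. Theory*, vol. 6, 2014.

[16] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.
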